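\documentclass[preprint,12pt,authoryear,nopreprintline]{elsarticle}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\ug}{\underline g}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pfstart}{\noindent\emph{Proof.} }

\begin{document}
\begin{frontmatter}

\title{Coupling from the past for non-regular chains and their marginals: a characterization and an entropy threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

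\begin{abstract}
We ask whether a marginal of a perfectly simulable chain can be perfectly simulated from its own transition probabilities. For uniformly non-null stationary chains on a finite alphabet, we first show that a coupling from the past with integrable coalescence time exists if and only if some version of the $g$-function has summable mean local variations. We then consider a bivariate chain $(\bX,\bY)$ whose coalescence time has tail $O(e^{-\delta t})$. The marginal $\bY$ admits a coupling from the past with exponential tail if $\delta$ exceeds its entropy rate, or if the transfer entropy rate from $\bX$ to $\bY$ vanishes. For all $0<\delta<h$, we construct an example in which $\bY$ has entropy rate $h$, the transfer entropy rate is arbitrarily small, and no coupling from the past for $\bY$ terminates almost surely.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The transfer entropy rate \citep{schreiber} of a bivariate chain $\bZ=(\bX,\bY)$ compares two transition rules. One is the $g$-function $g$ of the pair, which is usually part of the model. The other is the $g$-function $g_Y$ of the marginal $\bY$, which is obtained by averaging over the hidden past of $\bX$ and is seldom explicit. It is therefore useful to know which properties pass from $g$ to $g_Y$.

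\citet{SF} prove concentration inequalities for the empirical transfer entropy under three assumptions on $g$: uniform non-nullness, a coupling from the past (CFTP) with integrable coalescence time, and exponential $\beta$-mixing. Continuity is not required. Their proof uses the fact that the first and third assumptions pass to the marginal. In this paper we ask whether the second one does.

The answer depends on the entropy rate $h(\bY)$. Suppose that the coalescence time of the pair has tail $O(e^{-\delta t})$. If $\delta>h(\bY)$, then $g_Y$ admits a CFTP with exponential tail. The same holds for every $\delta$ if the transfer entropy rate is zero (Theorem~\ref{thm:marginal}). If $\delta<h(\bY)$, an arbitrarily small transfer entropy rate can make every CFTP for $g_Y$ fail (Theorem~\ref{thm:sharp}). The positive results rest on an intrinsic description of the CFTP assumption: for a uniformly non-null chain, it is equivalent to the summability of the mean local variations of a version of the $g$-function (Theorem~\ref{thm:char}). In particular, the assumption forces almost-sure continuity.

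Coupling from the past is due to \citet{PW}. \citet{CFF} extended it to continuous $g$-functions, using the decomposition of \citet{kalikow}. Further algorithms and sufficient conditions, many of which allow discontinuities, were given by \citet{gallo}, \citet{DP}, \citet{GG}, \citet{garivier} and \citet{DLL}. Each of these works studies particular update functions. Conditions that are also necessary are known for Markov chains, where the criterion is uniform ergodicity \citep{FT}, and for attractive regular $g$-functions, where almost-sure termination is equivalent to uniqueness \citep{GT}. To our knowledge, Theorem~\ref{thm:char} is the first such criterion for chains with unbounded memory that assumes neither continuity nor monotonicity. Its sufficiency half adapts the construction of \citet{CFF}, and is close in spirit to \citet{GG} and to the averaged conditions for standardness of filtrations in \citet{ceillier}. The main point is necessity, for an arbitrary update function, which we obtain from a Baire category argument.

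Marginals have mostly been studied for regular $g$-functions. They remain regular under summability conditions on the variations \citep{CU,verbitskiy}, and H\"older continuity is preserved \citep{piraino}, whereas square-summable variations do not prevent discontinuities \citep{JOP}. Functions of Markov chains with forbidden transitions may be essentially discontinuous everywhere, as an example of Furstenberg shows; see \citet{BV}. These results do not address perfect simulation, and we know of no earlier comparison between a coalescence exponent and an entropy rate. As a by-product of the proof, we find that finite-block transfer entropies converge exponentially fast for every $\delta>0$ (Corollary~\ref{cor:bias}). For entropies of finite hidden Markov models, results of this kind are due to \citet{birch} and \citet{travers}.

Section~\ref{sec:prelim} contains the definitions and the example behind the negative result. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:final} lists what remains open.

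\section{Notations, definitions and preliminary notions}
\label{sec:prelim}

\subsection{Notations}

Let $\cZ$ be a finite alphabet, $\cZ^*$ the set of finite words, including the empty word $\varnothing$, and $\cZ^{\le0}$ the compact space of pasts. We write $z_j^k=(z_j,\dots,z_k)$. For a past $z$ and a word $w$, the past obtained by appending $w$ is $zw$, and the word formed by the last $k$ symbols of $z$ is $z^{(k)}$. Intervals of times are intervals of integers, $\lambda$ is Lebesgue measure, and $h_{\rm b}$ is the binary entropy function. The letters $c$ and $C$ denote positive constants that may depend on the model and change from line to line.

A nonnegative sequence $(a_t)$ is \emph{of class $p$}, for $1\le p<\infty$, if $\sum_t t^{p-1}a_t<\infty$. It is \emph{of class $\infty$} if $\sum_te^{ct}a_t<\infty$ for some $c>0$.

\subsection{Chains with unbounded memory}

Let $\bZ$ be a stationary chain on $\cZ$, and let $\mu^-$ be the law of its past $Z_{-\infty}^0$. A \emph{version of its $g$-function} is a Borel probability kernel $g(b\mid z)$, defined for every past $z$, such that $\PP(Z_1=b\mid Z_{-\infty}^0)=g(b\mid Z_{-\infty}^0)$ almost surely. Its \emph{local variation} is
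\[
\var_k(g;z):=\sup_{z':\,z'^{(k)}=z^{(k)}}\ \sum_{b\in\cZ}|g(b\mid z')-g(b\mid z)|.
\]

An \emph{update function} for $g$ is a Borel map $F:[0,1]\times\cZ^{\le0}\to\cZ$ with $\lambda\{x:F(x,z)=b\}=g(b\mid z)$ for all $b$ and $z$. Given i.i.d.\ uniform variables $(U_t)$, the chain started from $z$ is defined by
\[
Z^z_t:=F(U_t,\,zZ_1^z\cdots Z_{t-1}^z),\qquad t\ge1.
\]
If $z$ is drawn from $\mu^-$, independently of $(U_t)$, this produces the stationary chain. Let $D_t$ be the event that $Z_t^z$ is not the same for all $z\in\cZ^{\le0}$. It is the projection of a Borel set, hence Lebesgue measurable. The \emph{coalescence time} $\theta$ is the least $m\ge0$ such that the symbol produced at time $0$ by $U_{-m},\dots,U_0$ is the same for all initial pasts. Thus
\[
d_t:=\PP(\theta\ge t)=\PP(D_t),\qquad t\ge1.
\]
We say that $\bZ$ \emph{admits a CFTP of class $p$} if $(d_t)$ is of class $p$ for some version and some update function. This means $\EE[\theta^p]<\infty$ when $p<\infty$, and an exponential tail when $p=\infty$. The following assumptions are those of \citet{SF}, read as properties of the chain.

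\paragraph{Assumption (I)} Some version satisfies $g\ge\epsilon_0$, where $\epsilon_0>0$.

\paragraph{Assumption (II)} The chain admits a CFTP of class $1$.

\paragraph{Assumption (III)} The $\beta$-mixing coefficients of the chain decay exponentially.

\medskip
The coupling inequality gives $\beta(n)\le\sum_{t\ge n}d_t$, so a CFTP of class $\infty$ implies (III). We assume (I) throughout. It gives, for every Borel set $N$ of pasts and every word $w$,
\begin{equation}\label{eq:null}
\epsilon_0^{|w|}\mu^-(N)\le\mu^-\{zw:z\in N\}\le\mu^-(N).
\end{equation}
Hence the following quantities do not depend on the version:
\[
\ug(b\mid w):=\operatorname*{ess\,inf}_{z\sim\mu^-}g(b\mid zw),\qquad
\omega(w):=1-\sum_{b}\ug(b\mid w),\qquad
\omega_k:=\EE[\omega(Z_1^k)].
\]
By \eqref{eq:null}, $\ug(b\mid vw)\ge\ug(b\mid w)\ge\epsilon_0$, and so $\omega(vw)\le\omega(w)$. For a given version, let $\cH$ be the set of pasts $z$ such that $g(b\mid zw)\ge\ug(b\mid w)$ for all $b$ and $w$. This set has full measure and is closed under appending words, and
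\begin{equation}\label{eq:sandwich}
\ug(b\mid w)\le g(b\mid zw)\le\ug(b\mid w)+\omega(w),\qquad z\in\cH.
\end{equation}

We next apply the partition of \citet{CFF} to $\ug$. For each past $z$, lay out adjacent half-open intervals in $[0,1]$, starting from $0$, in the lexicographic order of $(k,b)$ with $k\ge0$ and $b\in\cZ$. The interval $(k,b)$ has label $b$ and length $\ug(b\mid z^{(k)})-\ug(b\mid z^{(k-1)})$, where the second term is omitted for $k=0$. Divide what remains of $[0,1]$ equally among the labels, and let $F^\circ(x,z)$ be the label of $x$. Then $F^\circ$ is an update function for the kernel
\[
g^\circ(b\mid z):=\lim_{k\to\infty}\left[\ug(b\mid z^{(k)})+\frac{\omega(z^{(k)})}{|\cZ|}\right].
\]
If $x<1-\omega(w)$, then $F^\circ(x,\cdot)$ is constant on the pasts that end with $w$. If $\omega_k\to0$, then $g^\circ$ is a version, by \eqref{eq:sandwich}. Finally, for every version $g$ and every past $z$,
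\begin{equation}\label{eq:var}
\tfrac12\var_k(g^\circ;z)\le\omega(z^{(k)})\le|\cZ|\var_k(g;z).
\end{equation}
The first inequality holds because $g^\circ(b\mid z)\ge\ug(b\mid z^{(k)})$ for all $z$. The second follows from $\omega(z^{(k)})=\sum_b[g(b\mid z)-\ug(b\mid z^{(k)})]$.

\subsection{Marginals and transfer entropy}

Let $\cZ=\mathcal X\times\cY$ and $\bZ=(\bX,\bY)$. The marginal $\bY$ satisfies (I) with the same $\epsilon_0$. We write $g_Y$, $\ug_Y$, $\omega^Y(\cdot)$ and $\omega^Y_k$ for the objects above associated with $\bY$. The entropy rate and the transfer entropy rate are
\[
h(\bY):=H(Y_1\mid Y_{-\infty}^0),\qquad
T(\bX\to\bY):=h(\bY)-H(Y_1\mid Z_{-\infty}^0).
\]
The errors made by using blocks of length $k$ are
\[
\gamma_k^Y:=H(Y_k\mid Y_1^{k-1})-h(\bY),\qquad
\gamma_k^{Y|X}:=H(Y_k\mid Z_1^{k-1})-H(Y_1\mid Z_{-\infty}^0).
\]

\begin{example}[A hidden mirror]\label{ex:mirror}
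\upshape
Fix $\rho\in(0,1)$, $\alpha\in(0,\rho/2]$ and a strictly positive law $\pi$ on a finite set $A$. Take four independent i.i.d.\ sequences: letters $B_t\sim\pi$, and bits $X_t,V_t,N_t$ with
\[
\PP(X_t=0)=\rho,\qquad\PP(V_t=1)=\PP(N_t=1)=\alpha.
\]
Given $t$, let $s$ be the last time strictly before $t$ with $X_s=1$, and let $t^*:=2s+1-t$ be the mirror image of $t$. Call $t$ \emph{active} if $s$ exists and $V_i=1$ for all $i\in[t^*,s]$. Put
\[
W_t:=\begin{cases}W_{t^*}&\text{if $t$ is active and }V_t=N_t=0,\\ B_t&\text{otherwise,}\end{cases}
\qquad Y_t:=(V_t,W_t).
\]
In the first case $V_{t^*}=1$, so $W_{t^*}=B_{t^*}$. Hence this defines a stationary chain $\bZ=(\bX,\bY)$. Generating $(X_t,V_t,N_t,B_t)$ from $U_t$, the same rule is an update function on all pasts. Its kernel is uniformly non-null, and is continuous at every past whose $X$-coordinate is not identically zero.

Start from an arbitrary past, and let $s$ be the last time in $[1,t-1]$ with $X_s=1$, or $s=0$ if there is none. Suppose that $V_i=0$ for some $i\in[1,s]$. If $t^*\le i$, then $t$ is not active. If $t^*>i$, then only variables with positive indices are consulted. In both cases $D_t$ fails. Therefore
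\begin{equation}\label{eq:mirror}
\PP(\theta\ge t)\le\sum_{s=0}^{t-1}\alpha^s\rho^{t-1-s}\le2\rho^{t-1},
\end{equation}
and $\bZ$ satisfies Assumptions (I)--(III).
\end{example}

\section{Main results}
\label{sec:main}

We begin with the characterization of Assumption (II).

\begin{teo}\label{thm:char}
Let $\bZ$ be a stationary finite-alphabet chain satisfying Assumption~{\rm(I)}, and let $1\le p\le\infty$. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $\bZ$ admits a CFTP of class $p$.
\item[\rm(b)] The sequence $(\omega_k)$ is of class $p$.
\item[\rm(c)] For some version $g$, the sequence $\EE[\var_k(g;Z_{-\infty}^0)]$ is of class $p$.
\end{itemize}
When they hold, one can take $g^\circ$ and $F^\circ$ in {\rm(a)} and {\rm(c)}. In particular, Assumption~{\rm(II)} is equivalent to $\sum_k\omega_k<\infty$, and it implies that $g^\circ$ is continuous at almost every past.
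\end{teo}

Thus no update function, however it is designed, gives a finite moment of order $p\ge1$ or an exponential tail unless $F^\circ$ does.

\begin{remark}\label{rem:furst}
\upshape
Theorem~\ref{thm:char} uses the fact that Assumption (II) requires coalescence from \emph{all} pasts. Consider Furstenberg's chain $Z_t=S_{t-1}S_t$, where the $S_t$ are i.i.d.\ signs with mean $a\in(0,1)$. It satisfies (I) and (III). By the law of large numbers, almost every past determines $S_0$, and both values of $S_0$ have positive probability on every cylinder. Hence $\omega_k=a$ for all $k$, and (II) fails. Nevertheless, the pasts in a set of full measure coalesce after two steps when they are driven by the same signs.
\end{remark}

We now turn to marginals.

\begin{teo}\label{thm:marginal}
Let $\bZ=(\bX,\bY)$ be a stationary finite-alphabet chain satisfying Assumption~{\rm(I)}.
\begin{itemize}
\item[\rm(a)] If $T(\bX\to\bY)=0$ and $\bZ$ admits a CFTP of class $p\in[1,\infty]$, then so does $\bY$.
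\item[\rm(b)] If $\bZ$ admits a CFTP with $\PP(\theta\ge t)=O(e^{-\delta t})$ for some $\delta>h(\bY)$, then $\bY$ admits a CFTP with exponential tail.
\end{itemize}
\end{teo}

Neither the threshold $h(\bY)$ nor the condition $T(\bX\to\bY)=0$ can be relaxed.

\begin{teo}\label{thm:sharp}
Let $0<\delta<h$ and $\eta>0$. The parameters of Example~\ref{ex:mirror} can be chosen so that
\[
\PP(\theta\ge t)=O(e^{-\delta t}),\qquad h(\bY)=h,\qquad T(\bX\to\bY)<\eta,
\]
and no update function for any version of $g_Y$ has an almost surely finite coalescence time. This remains true if coalescence is required only from the pasts in some Borel set of full measure.
\end{teo}

Part of the proof of Theorem~\ref{thm:marginal} is valid for every $\delta>0$. It quantifies the bias term $r_n$ in Theorem~4 of \citet{SF}, which is shown there to tend to zero and has the form
\[
r_n=\gamma^Y_{k(n)}+\gamma^{Y|X}_{k(n)}+O\bigl(k(n)|\cZ|^{k(n)}/n\bigr).
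\]

\begin{cor}\label{cor:bias}
If $\bZ=(\bX,\bY)$ satisfies Assumption~{\rm(I)} and admits a CFTP with exponential tail, then $\gamma_k^Y+\gamma_k^{Y|X}\le Ce^{-ck}$. Consequently, if $k(n)=\lfloor C_0\log n\rfloor$ with $0<C_0<1/\log|\cZ|$, then $r_n=O(n^{-c})$ for some $c>0$.
\end{cor}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:char}}

Statements (b) and (c) are equivalent by \eqref{eq:var}. The same inequality gives almost-sure continuity, because $\omega(z^{(k)})$ decreases in $k$. To compare (a) and (b), we need two lemmas.

A \emph{minorant} is a function $\kappa$ such that $0\le\kappa(b\mid w)\le\ug(b\mid w)$ for all $b\in\cZ$ and $w\in\cZ^*$. It defines a Markov chain $(R_t)$ on $\cZ^*$ with $R_0=\varnothing$, which moves from $w$ to $wb$ with probability $\kappa(b\mid w)$ and to $\varnothing$ with the remaining probability. Let $f_t$ be the probability that the first return to $\varnothing$ occurs at time $t$, and let $u_t:=\PP(R_t=\varnothing)$.

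\begin{lem}\label{lem:renewal}
For every minorant, every version and every $z\in\cH$,
\[
\EE[\omega(Z^z_1\cdots Z^z_k)]\le u_{k+1}.
\]
Moreover, if $(f_t)$ is of class $p$ and $\sum_tf_t<1$, then $(u_t)$ is of class $p$.
\end{lem}

\pfstart
Let $(\xi_t)$ be i.i.d.\ uniform variables independent of $Z^z$. Set $R_t:=R_{t-1}Z_t^z$ if
\[
\xi_t\,g(Z_t^z\mid zZ^z_1\cdots Z^z_{t-1})\le\kappa(Z_t^z\mid R_{t-1}),
\]
and $R_t:=\varnothing$ otherwise. Then $R_t$ is a suffix of $Z^z_1\cdots Z^z_t$, and by \eqref{eq:sandwich} the process $(R_t)$ has the required transitions. Hence
\[
u_{k+1}=\EE\Bigl[1-\sum_b\kappa(b\mid R_k)\Bigr]\ge\EE[\omega(R_k)]\ge\EE[\omega(Z^z_1\cdots Z^z_k)].
\]
Next, $u_t=\sum_{n\ge1}f^{*n}_t$ for $t\ge1$. If $p<\infty$, the inequality $(t_1+\dots+t_n)^{p-1}\le n^{p-1}\sum_it_i^{p-1}$ gives
\[
\sum_{t\ge1}t^{p-1}u_t\le\sum_{n\ge1}n^p\Bigl(\sum_tf_t\Bigr)^{n-1}\sum_tt^{p-1}f_t<\infty.
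\]
If $p=\infty$, choose $c>0$ with $\sum_te^{ct}f_t<1$ and sum the geometric series. \qed

\medskip
The second lemma shows that the extensions of a single past, however atypical, control the essential infimum.

\begin{lem}\label{lem:transfer}
Suppose that $g$ has an update function with $d_t\to0$. Then, for every past $z^*$, word $w$ and symbol $b$,
\[
\inf_{v\in\cZ^*}g(b\mid z^*vw)\le\ug(b\mid w).
\]
\end{lem}

\pfstart
Call the infimum $a$, and let $k=|w|$. Drive $Z^{z^*}$ and the stationary chain by the same variables, and let $t>k$. Write
\[
G_t:=g(b\mid Z_{-\infty}^{t-1}),\qquad G_t^*:=g(b\mid z^*Z_1^{z^*}\cdots Z_{t-1}^{z^*}).
\]
Given everything before time $t$, the two chains disagree at time $t$ with probability at least $|G_t-G_t^*|$. Hence $\EE|G_t-G_t^*|\le d_t$. If $Z_{t-k}^{t-1}=w$ and none of $D_{t-k},\dots,D_{t-1}$ occurs, then $G_t^*\ge a$. Therefore
\[
\EE\bigl[\mathbf 1\{Z_{t-k}^{t-1}=w\}(a-G_t)_+\bigr]\le\sum_{i=0}^kd_{t-i}.
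\]
The left side does not depend on $t$, so it is zero. By \eqref{eq:null}, $g(b\mid zw)\ge a$ for almost every $z$. \qed

\paragraph{Necessity} Let $g$ and $F$ be as in (a). Choose $j\ge1$ with $\sum_{t>j}d_t<1$, and put
\[
q_t(x):=\PP(D_{j+t}\mid U_1^j=x),\qquad x\in[0,1]^j.
\]
Since $\int q_t(x)\,dx=d_{j+t}$, we can fix $x$ such that $(q_t(x))$ is of class $p$ and $\sum_{t\ge1}q_t(x)<1$.

Let $\Phi(z)\in\cZ^j$ be the word produced from the past $z$ when $U_1^j=x$. The map $\Phi$ is Borel and takes finitely many values. By the Baire category theorem, some level set $\Phi^{-1}(r_1)$ is not meager. Borel sets have the Baire property \citep[Section~8]{kechris}, so this set is comeager in some cylinder, say the cylinder of pasts ending with $r_0$. For each word $v$, the map $z\mapsto zvr_0$ is a homeomorphism onto an open subset of that cylinder. Hence $\{z:\Phi(zvr_0)\ne r_1\}$ is meager. Since $\cZ^*$ is countable, there is a past $z^*$ such that
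\[
\Phi(z^*vr_0)=r_1\qquad\text{for all }v\in\cZ^*.
\]

Put $r:=r_0r_1$. Each past $z^*vr$ is reached at time $j$, from $z^*vr_0$, when $U_1^j=x$. Thus, if the countably many chains started from the pasts $z^*vr$ are driven by common variables, they disagree at step $t$ with probability at most $q_t(x)$. Define
\[
\kappa(b\mid rw):=\lambda\{x':F(x',z^*vrw)=b\text{ for all }v\in\cZ^*\},\qquad w\in\cZ^*.
\]
Set $\kappa(b\mid w):=\epsilon_0$ if $wb$ is a prefix of $r$, and $\kappa:=0$ in all remaining cases. Since $\kappa(b\mid rw)\le\inf_vg(b\mid z^*vrw)$, Lemma~\ref{lem:transfer} shows that $\kappa$ is a minorant.

The associated chain $(R_t)$ reaches $r$ before returning to $\varnothing$ with probability $\epsilon_0^{|r|}$. From there, its time to return has the law of the first disagreement among the chains started from the pasts $z^*vr$. Hence
\[
f_{|r|+t}\le q_t(x)\quad(t\ge1),\qquad 1-\sum_tf_t\ge\epsilon_0^{|r|}\Bigl(1-\sum_{t\ge1}q_t(x)\Bigr)>0.
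\]
By Lemma~\ref{lem:renewal},
\begin{equation}\label{eq:uniform}
\text{the sequence }\ \sup_{z\in\cH}\EE[\omega(Z_1^z\cdots Z_k^z)]\ \text{ is of class }p.
\end{equation}
Integrating over $z$ gives (b).

\paragraph{Sufficiency} Assume (b), so that $g^\circ$ is a version, and run all chains with $F^\circ$. Let $R_0:=\varnothing$. If $U_t<1-\omega(R_{t-1})$, set $R_t:=R_{t-1}b$, where $b$ is the common value of $F^\circ(U_t,\cdot)$ on the pasts ending with $R_{t-1}$. Otherwise set $R_t:=\varnothing$. By induction, every chain ends with $R_t$ at time $t$. Since $(R_t)$ is the Markov chain associated with the minorant $\ug$, we get $d_t\le u_t$.

Write $Q(w):=\prod_i\ug(w_i\mid w_1^{i-1})$ and $\mu(w):=\PP(Z_1^{|w|}=w)$. By \eqref{eq:sandwich}, $Q(rw)/Q(r)\le\mu(rw)/\mu(r)$ for all words $r$ and $w$. Taking $r=\varnothing$ gives
\[
f_t=\sum_{|w|=t-1}Q(w)\omega(w)\le\omega_{t-1},
\]
so $(f_t)$ is of class $p$. Choose $n\ge1$ with $\sum_{k\ge n}\omega_k<1$. By averaging, some $r\in\cZ^n$ satisfies
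\[
\sum_{w\in\cZ^*}\frac{Q(rw)}{Q(r)}\,\omega(rw)\le\sum_{w\in\cZ^*}\frac{\mu(rw)}{\mu(r)}\,\omega(rw)<1.
\]
The left side is the probability that $(R_t)$ ever reaches $\varnothing$ from $r$. Since $Q(r)>0$, we have $\sum_tf_t<1$. Lemma~\ref{lem:renewal} now gives (a). \qed

\subsection{Proof of Theorem \ref{thm:marginal}}

\paragraph{Part (a)} The transfer entropy rate is the mean relative entropy between the conditional laws of $Y_1$ given $Z_{-\infty}^0$ and given $Y_{-\infty}^0$. If it vanishes, then
\[
g_Y(b\mid Y_{-\infty}^0)=\sum_{a\in\mathcal X}g((a,b)\mid Z_{-\infty}^0)\quad\text{almost surely}.
\]
Let $w\in\cZ^k$ have $\cY$-coordinate $y$, and let $N$ be the set of pasts $y'$ of $\bY$ with $g_Y(b\mid y'y)<\sum_a\ug((a,b)\mid w)$. Then
\[
0=\PP(Y_{-\infty}^0\in N,\ Z_1^k=w)\ge\epsilon_0^k\,\PP(Y_{-\infty}^0\in N).
\]
Thus $\ug_Y(b\mid y)\ge\sum_a\ug((a,b)\mid w)$. Summing over $b$ gives $\omega^Y(y)\le\omega(w)$. Hence $\omega_k^Y\le\omega_k$, and Theorem~\ref{thm:char} applies.

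\paragraph{Part (b)} By Theorem~\ref{thm:char}, it suffices to prove that $\omega_m^Y\le Ce^{-cm}$. We show that two copies of $\bZ$, conditioned to produce the same word of $\bY$, are very likely to regenerate at a common time. Steps 1 to 3 use only an exponential tail. The condition $\delta>h(\bY)$ enters in Step 4, where the estimate is made uniform in the initial past.

Let $g$ and $F$ be the given version and update function. For $z\in\cH$, let $P_z$ be the law of the chain $(Z_t)_{t\ge1}$ started from $z$, together with i.i.d.\ uniform variables $(\xi_t)$ independent of it. Let $P_*$ be the law obtained by drawing $z$ from $\mu^-$. For $y\in\cY^m$, we abbreviate the event $\{Y_1^m=y\}$ to $y$, and write $P_z(b\mid y)$ for $P_z(Y_{m+1}=b\mid Y_1^m=y)$.

\medskip\noindent\emph{Step 1: common cuts.}
Put $g_t:=g(Z_t\mid zZ_1^{t-1})$. Fix $m$, and call $s\in[0,m]$ a \emph{cut} if
\[
\xi_tg_t\le\ug(Z_t\mid Z_{s+1}^{t-1})\qquad\text{for all }s<t\le m+1.
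\]
Given the history up to time $s$, consider the law of $(Z_t,\xi_tg_t)_{s<t\le m+1}$ restricted to the event that $s$ is a cut. By \eqref{eq:sandwich}, it is the product of counting and Lebesgue measures restricted to
\[
\bigl\{(w_t,x_t)_{s<t\le m+1}:\ 0\le x_t\le\ug(w_t\mid w_{s+1}^{t-1})\text{ for all }t\bigr\}.
\]
This measure depends neither on that history nor on $z$. In particular, since $P_z(y_1^s)\ge\epsilon_0^s$,
\begin{equation}\label{eq:cutlower}
P_z(y)\ge\epsilon_0^s\,P_*(y,\ s\text{ is a cut}),\qquad z\in\cH,\ y\in\cY^m.
\end{equation}

Now take independent copies with laws $P_z$ and $P_{z'}$, where $z,z'\in\cH\cup\{*\}$. Whether $s$ is their last common cut is determined by the variables $(Z_t,\xi_tg_t)_{t>s}$ of the two copies. On that event, exchanging these variables between the copies preserves the joint law, as in the argument of \citet{KM}. The exchange also preserves the event that both copies produce $y$, and it interchanges their values of $Y_{m+1}$. Summing over $s$, we obtain
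\begin{equation}\label{eq:swap}
|P_z(b\mid y)-P_{z'}(b\mid y)|\le P_z(\cdot\mid y)\otimes P_{z'}(\cdot\mid y)\,(\text{no common cut}).
\end{equation}

\medskip\noindent\emph{Step 2: free times.}
Let $L$ be a large integer. For $t>k\ge L$, define
\[
E(t,k):=\bigl\{\xi_t>1-\omega(Z_{t-k}^{t-1})/\epsilon_0\bigr\},
\]
and call the interval $[t-k-1,t]$ \emph{bad} if $E(t,k)$ occurs. A time $s\ge L$ is \emph{free} if $E(t,\max\{L,t-s-1\})$ fails for every $t>s$. A time $s\ge L$ that is not free lies in a bad interval. For an interval $J\subset[L,m]$, let $\cB_J$ be the event that more than $|J|/3$ of its points are not free. We claim that, for a suitable $L$,
\begin{equation}\label{eq:free}
P_*(\cB_J)\le e^{-c|J|}.
\end{equation}

By \eqref{eq:uniform} with $p=\infty$, there are $c_1,C_1>0$, independent of $L$, such that an interval $I$ is bad with conditional probability at most $C_1e^{-c_1|I|}$, given the history before $I$. These bounds multiply over disjoint intervals. A minimal cover of a finite set by intervals splits into two families of pairwise disjoint intervals. Hence, on $\cB_J$, there are disjoint bad intervals meeting $J$ whose total length exceeds $|J|/6$. At most $l|J|$ intervals of length $l$ meet $J$, so a union bound over such families gives
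\[
P_*(\cB_J)\le e^{-c_1|J|/12}\prod_{\substack{I\cap J\ne\varnothing\\|I|>L}}\bigl(1+C_1e^{-c_1|I|/2}\bigr)
\le\exp\Bigl\{-|J|\Bigl(\frac{c_1}{12}-C_1\sum_{l>L}le^{-c_1l/2}\Bigr)\Bigr\}.
\]
This proves \eqref{eq:free} for large $L$, which is fixed from now on.

\medskip\noindent\emph{Step 3: from free times to common cuts.}
If $s\le m$ is free and $\xi_t\le\epsilon_0$ for $s<t\le s+L$, then $s$ is a cut. For $t\le s+L$, this follows from $\ug\ge\epsilon_0$. For larger $t$, the bound $g_t\ge\epsilon_0$ and \eqref{eq:sandwich} give
\[
\xi_tg_t\le g_t-\omega(Z_{s+1}^{t-1})\le\ug(Z_t\mid Z_{s+1}^{t-1}).
\]

Call $t>L$ \emph{long} if $E(t,L)$ occurs. Condition, in each of the two copies, on the whole path including its past, on the set of long times, and on the values of $\xi_t$ at long times. Since $E(t,k)\subset E(t,L)$ for $k\ge L$, this determines the free times. The variables $\xi_t$ at the other times $t>L$ are conditionally independent, and each is uniform on an initial segment of $[0,1]$. Each of them is therefore at most $\epsilon_0$ with probability at least $\epsilon_0$. Also, none of the $L$ times following a free time is long.

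If $\cB_J$ fails in both copies, then $J$ contains at least $|J|/3$ times that are free in both. Among these, at least $|J|/(3L)$ are at mutual distance at least $L$. The conditional probability that $J$ contains no common cut is then at most $(1-\epsilon_0^{2L})^{|J|/(3L)}$. Together with \eqref{eq:swap}, this yields
\begin{equation}\label{eq:key}
|P_z(b\mid y)-P_{z'}(b\mid y)|\le P_z(\cB_J\mid y)+P_{z'}(\cB_J\mid y)+e^{-c|J|}
\end{equation}
for all $z,z'\in\cH\cup\{*\}$ and $y\in\cY^m$. Applied to two stationary copies, the same estimate and \eqref{eq:free} give
\begin{equation}\label{eq:nocut}
P_*(\text{no cut in }J)\le3e^{-c|J|}.
\end{equation}

\medskip\noindent\emph{Step 4: a uniform upper bound.}
Fix $h'\in(h(\bY),\delta)$. There are sets $\cT_i\subset\cY^i$ such that
\begin{equation}\label{eq:typical}
|\cT_i|\le e^{h'i},\qquad P_*(Y_1^i\notin\cT_i)\le Ce^{-ci}.
\end{equation}
To see this, choose $k$ with $h_k:=H(Y_{k+1}\mid Y_1^k)<h'$. Let $\nu$ be the law of the stationary Markov chain of order $k$ with the same $(k+1)$-block probabilities as $\bY$, and set $\cT_i:=\{y\in\cY^i:\nu(y)\ge e^{-h'i}\}$. The variable $-\log\nu(Y_1^i)$ has mean at most $ih_k+C$, and changing one symbol changes it by at most $M:=(k+1)\log(1/\epsilon_0)$. Chains started from any two pasts can be coupled so that the mean number of disagreements is at most $\EE[\theta]$. Hence the Doob martingale of this variable, in the filtration of $\bZ$, has increments bounded by $M(1+\EE[\theta])$. Azuma's inequality gives \eqref{eq:typical}.

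Let $J:=[\lceil m/2\rceil,m]$, $\cB:=\cB_J$ and $j:=\lfloor\eta_1m\rfloor$, where $0<\eta_1<1/4$. For large $m$, the event $\cB$ depends only on $(Z_t,\xi_t)_{t>j}$. Construct all chains, including the stationary one, with $F$ and with the same $(U_t)$ and $(\xi_t)$. Let $\tau$ be the last $t$ for which $D_t$ occurs, or $0$ if there is none. All chains agree after time $\tau$, and $\PP(\tau\ge i)\le Ce^{-\delta i}$. For every $z\in\cH$ and $y\in\cY^m$, it follows that
\[
P_z(\cB,y)\le S(y):=\PP(\cB,\ Y_{j+1}^m=y_{j+1}^m)+\sum_{i=j+1}^m\PP(\tau\wedge m=i,\ Y_{i+1}^m=y_{i+1}^m),
\]
where $\cB$ and $\bY$ on the right refer to the stationary chain. Let $\cT$ be the set of $y\in\cY^m$ such that $y_1^i\in\cT_i$ for all $j<i\le m$. Then $P_*(Y_1^m\notin\cT)\le Ce^{-cj}$. Summing first over the suffix of $y$ and then over its prefix,
\begin{equation}\label{eq:upper}
\sum_{y\in\cT}S(y)\le|\cY|^jP_*(\cB)+C\sum_{i>j}e^{h'i}e^{-\delta i}\le Ce^{-c_2m}.
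\end{equation}
Here $c_2>0$, provided that $\eta_1$ is fixed small enough in terms of the constant in \eqref{eq:free}.

\medskip\noindent\emph{Step 5: conclusion.}
Choose $\eta_2\in(0,1)$ with $\eta_2\log(1/\epsilon_0)\le c_2/2$, and put $J':=[L,\lfloor\eta_2m\rfloor]$. Let $\cT'$ be the set of $y\in\cY^m$ with $P_*(\text{no cut in }J'\mid y)\le1/2$. By \eqref{eq:nocut} and Markov's inequality, $P_*(Y_1^m\notin\cT')\le Ce^{-cm}$. Averaging \eqref{eq:cutlower} over $s\in J'$ gives
\[
\inf_{z\in\cH}P_z(y)\ge\frac{e^{-c_2m/2}}{2m}\,P_*(y),\qquad y\in\cT'.
\]
Combining this with \eqref{eq:upper},
\begin{equation}\label{eq:sup}
\sum_{y\in\cY^m}P_*(y)\sup_{z\in\cH}P_z(\cB\mid y)\le P_*(Y_1^m\notin\cT\cap\cT')+Cme^{-c_2m/2}\le Ce^{-cm}.
\end{equation}
By Bayes' formula, for almost every past $y'$ of $\bY$, the number $g_Y(b\mid y'y)$ is an average of $P_z(b\mid y)$ over $z\in\cH$. Thus $\ug_Y(b\mid y)\ge\inf_{z\in\cH}P_z(b\mid y)$, and \eqref{eq:key} gives
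\[
\omega^Y(y)\le|\cY|\Bigl(2\sup_{z\in\cH}P_z(\cB\mid y)+e^{-cm}\Bigr).
\]
By \eqref{eq:sup}, $\omega_m^Y\le Ce^{-cm}$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

We first choose the parameters. Take $\rho:=e^{-\delta}$, so that the tail bound follows from \eqref{eq:mirror}. Take $A$ with $\log|A|>h$, put $\varphi:=h_{\rm b}(\alpha)+\alpha\log|A|$, and fix $\alpha\le\rho/2$ so small that
\[
2\varphi<\min\{h-\delta,\ \log|A|-h,\ \eta\}.
\]
A given time is active with probability at most $\alpha$, so $\PP(W_t\ne B_t)\le\alpha$. Comparing $\bY$ with the i.i.d.\ sequence $(V_t,B_t)$ by Fano's inequality gives
\[
|h(\bY)-h_{\rm b}(\alpha)-H(\pi)|\le\varphi.
\]
Hence $h(\bY)>h$ when $\pi$ is uniform, and $h(\bY)<h$ when $\pi$ is close to a point mass. Each $W_t$ equals some $B_i$, with an index $i$ independent of the letters. Replacing $\pi$ by $\pi'$ and coupling the letters optimally therefore changes $W_t$ with probability $\|\pi-\pi'\|_{\rm TV}$. By Fano's inequality again, $h(\bY)$ is continuous in $\pi$. We can thus fix a strictly positive $\pi$ with $h(\bY)=h$. Considering the inactive times gives $H(Y_1\mid Z_{-\infty}^0)\ge h_{\rm b}(\alpha)+(1-\alpha)H(\pi)$, so
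\[
T(\bX\to\bY)\le\varphi+\alpha H(\pi)\le2\varphi<\eta.
\]

We next show that every sequence of letters is predicted well by some past. Fix a version $g_Y$, and write $g_Y(y\mid y'):=\prod_tg_Y(y_t\mid y'y_1^{t-1})$ for a word $y$. For $a\in A$, let $K(\cdot\mid a)$ be the law of $Y_t$ at an active time with $W_{t^*}=a$:
\[
K((1,w)\mid a)=\alpha\pi(w),\qquad
K((0,w)\mid a)=(1-\alpha)\bigl[(1-\alpha)\mathbf 1\{w=a\}+\alpha\pi(w)\bigr].
\]
Let $a=(a_1,\dots,a_m)\in A^m$. The event that $Y_{1-t}=(1,a_t)$ for $1\le t\le m$ has positive probability. The event $\{X_0=1,\ X_1=\dots=X_{m-1}=0\}$ is independent of $Y_{-\infty}^0$. When both occur, every $t\in[1,m]$ is active and $W_{t^*}=a_t$. Hence we can choose a past $y^a$, inside any prescribed set of full measure, such that
\begin{equation}\label{eq:program}
g_Y(y\mid y^a)\ge(1-\rho)\rho^{m-1}\prod_{t=1}^mK(y_t\mid a_t)\qquad\text{for all }y\in\cY^m.
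\end{equation}

Suppose now that some update function for $g_Y$ has an almost surely finite coalescence time, with the initial pasts ranging over a Borel set of full measure. If this set is not closed under appending words, replace it by its largest subset that is, which has full measure by \eqref{eq:null}. Let $D_t'$ be the corresponding disagreement events, so that $d_t':=\PP(D_t')\to0$.

Drive the stationary chain $Y_t=(V_t,W_t)$ and the $|A|^m$ chains started from the pasts $y^a$ by common variables. Among the latter, select the one whose index is $a=W_1^m$. Denote it by $\widetilde Y$, and put
\[
\Lambda:=\log g_Y\bigl(\widetilde Y_1^m\mid y^{W_1^m}\bigr).
\]
The selection depends on the driving variables, but $\widetilde Y_t=Y_t$ outside $D_t'$ regardless. Since $K$ is bounded away from zero, \eqref{eq:program} gives
\[
\EE[\Lambda]\ge-\delta m+m\,\EE[\log K(Y_1\mid W_1)]-C\Bigl(1+\sum_{t\le m}d_t'\Bigr).
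\]
Moreover,
\[
\EE[\log K(Y_1\mid W_1)]\ge\alpha\log\alpha-\alpha H(\pi)+2(1-\alpha)\log(1-\alpha)\ge-2\varphi.
\]
Therefore
\begin{equation}\label{eq:lowerL}
\EE[\Lambda]\ge-(\delta+2\varphi)m-o(m).
\end{equation}

For the opposite bound, let $\Delta_t$ be the largest total variation distance between the transition law used at time $t$ by the stationary chain and that used by any of the $|A|^m$ other chains. Given everything before time $t$, some disagreement occurs at time $t$ with probability at least $\Delta_t$. Hence $\EE[\Delta_t]\le d_t'$. Since $g_Y(Y_t\mid Y_{-\infty}^{t-1})\ge\epsilon_0$ almost surely, the $t$-th term of $\Lambda$ is at most
\[
\log g_Y(Y_t\mid Y_{-\infty}^{t-1})+\frac{\Delta_t}{\epsilon_0}+\mathbf 1_{D_t'}\log\frac1{\epsilon_0}.
\]
Taking expectations gives $\EE[\Lambda]\le-hm+o(m)$. This contradicts \eqref{eq:lowerL}, because $\delta+2\varphi<h$. \qed

\subsection{Proof of Corollary \ref{cor:bias}}

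We have
\[
\gamma_{m+1}^Y=I(Y_{m+1};Y_{-\infty}^0\mid Y_1^m)\le I(Y_{m+1};Z_{-\infty}^0\mid Y_1^m).
\]
Bound relative entropy by the $\chi^2$-divergence, and apply \eqref{eq:key} with $z'=*$ and $J=[\lceil m/2\rceil,m]$. For large $m$, this gives
\begin{align*}
\gamma_{m+1}^Y&\le\frac1{\epsilon_0}\int\sum_{y\in\cY^m}P_z(y)\sum_b|P_z(b\mid y)-P_*(b\mid y)|^2\,d\mu^-(z)\\
&\le\frac{|\cY|}{\epsilon_0}\bigl(2P_*(\cB_J)+e^{-c|J|}\bigr),
\end{align*}
which is exponentially small by \eqref{eq:free}. Similarly, $\gamma_{m+1}^{Y|X}\le I(Z_{m+1};Z_{-\infty}^0\mid Z_1^m)\le|\cZ|\omega_m/\epsilon_0$ by \eqref{eq:sandwich}. This is exponentially small by Theorem~\ref{thm:char}. The bound on $r_n$ follows from its expression in Section~\ref{sec:main}. \qed

\section{Final remarks}
\label{sec:final}

For uniformly non-null chains, coupling from the past with integrable coalescence time is a continuity condition in the mean. It passes to a marginal when the pair coalesces at an exponential rate larger than the entropy rate of that marginal. Below this rate, the marginal still forgets its past exponentially fast on average, but there may be, for each typical future, a past that predicts it.

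We have not decided the boundary case $\delta=h(\bY)$. Theorem~\ref{thm:char} does not cover coalescence times that are finite but not integrable. It would also be of interest to allow forbidden transitions, for which the category argument would have to be carried out on the set of admissible pasts.

\end{document}
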